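\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Scal}{\mathcal S}
\newcommand{\GG}{\mathfrak G}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\UOT}{UOT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}

\title{Entropic Optimal Transport between Unbalanced Non-Gaussian Measures has Sharp Gaussian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janati, Muzellec, Peyr\'e and Cuturi computed the entropic unbalanced optimal transport cost between two Gaussian measures. We extend their formula to non-Gaussian measures, as a pair of inequalities which coincide for Gaussian inputs. Each covariance matrix is replaced by an interval of matrices that controls the curvature and the tails of the measure. The lower bound holds for all sub-Gaussian measures whose potential has a Hessian bounded above, including multimodal Gaussian mixtures. The upper bound holds when the measures are also strongly log-concave. For commuting Hessian bounds, scalar ones for instance, and a common mean, the conclusion is exact: the costs of non-Gaussian pairs fill the same interval as the costs of Gaussian pairs. For scalar bounds we give both endpoints in closed form. The lower bound is also attained asymptotically when the means move apart, by mixtures of two Gaussians. Without commutation it holds up to an explicit correction. An example in dimension three shows that some correction is then necessary.
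\end{abstract}

\section{Introduction}
Optimal transport (OT) is often used with two modifications. An entropic penalty makes the problem solvable by Sinkhorn's algorithm \cite{cuturi}, and Kullback--Leibler penalties on the marginals allow mass to be created or destroyed \cite{chizat,lms}. Few continuous instances of the resulting problem can be solved exactly. The main one is due to Janati, Muzellec, Peyr\'e and Cuturi \cite[Theorem 3]{janati}, who found the optimal plan and the cost for two scaled Gaussian measures. This paper determines what their formula for the cost says about measures that are not Gaussian.

\paragraph{Moments \emph{vs.} curvature and tails.}
For the Wasserstein distance, Gelbrich \cite{gelbrich} gave a classical answer: the Gaussian formula, evaluated at the means and covariances of two arbitrary measures, is a lower bound. This fails in unbalanced OT. A vanishing amount of mass placed far away can move the mean and inflate the covariance, and a plan can discard it at a vanishing price. We therefore describe a measure $e^{-V}\dd x$ by two matrices $A_-\preceq A_+$. The first bounds the curvature of $V$, and the second bounds the tails of the measure. For a Gaussian, both can be taken equal to the covariance.

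\paragraph{Related work.}
The balanced entropic formula appears in \cite{galichon,janati,mallasto,delbarrio}. It has been extended to Hilbert spaces \cite{minh} and to other Gaussian references \cite{bunne,akyildiz}. In the unbalanced case, Janati \cite{thesis} computed the limit of vanishing entropy. Yang and Zhang \cite{yang} solved that unregularized problem with two different marginal penalties, and Nakashima, Ganguly and Kashima \cite{nakashima} treated it together with density control. In all these formulas the inputs are Gaussian. For non-Gaussian marginals with Hessian bounds, Chewi and Pooladian \cite{chewi} and Del Moral \cite{delmoral} obtained estimates that are exact for Gaussians. These concern the Hessians of the balanced potentials, whereas we study the unbalanced cost.

The closest methods come from the theory of Brascamp--Lieb inequalities. Nakamura and Tsuji \cite{nt1,nt2} and Milman, Nakamura and Tsuji \cite{mnt} showed that Gaussians saturate inverse and forward-reverse Brascamp--Lieb inequalities under Hessian constraints. For centered measures, our upper bound is an entropic statement of this kind. We prove it with their doubling argument (see also \cite{lieb,geng}) and claim no novelty for that method. The lower bound is the main contribution. It is the opposite extremal problem, and Gaussian saturation turns out to be false for it in general.

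\paragraph{Contributions.}
\begin{itemize}
\item Theorem \ref{thm:main} bounds the cost between non-Gaussian measures on both sides by the Gaussian formula, for all masses, means and penalties. When $A_-=A_+$ for both measures, it reduces to the cost formulas of \cite{janati} and \cite{yang}.
\item Corollary \ref{cor:range} gives the exact range of the cost for commuting bounds and equal means, and Proposition \ref{prop:explicit} evaluates it for scalar bounds. Proposition \ref{prop:far} shows that the lower bound stays sharp for distant means.
\item Theorem \ref{thm:counter} shows that, with non-commuting bounds, a non-Gaussian pair can be strictly cheaper than every Gaussian pair.
\end{itemize}

\paragraph{Notations.}
We write $\|x\|_C^2=x^\top Cx$ and $[A_-,A_+]=\{A:A_-\preceq A\preceq A_+\}$. The matrices $A_\pm,B_\pm$ are always positive definite, with $A_-\preceq A_+$ and $B_-\preceq B_+$. Throughout, $\alpha=e^{-V}\dd x$ and $\beta=e^{-W}\dd y$ are probability measures on $\RR^d$ with means $a$ and $b$, and $\Lambda_\alpha(\theta)=\log\int e^{\langle\theta,x\rangle}\dd\alpha$. The \emph{tilt} of $\alpha$ by $\theta$ is $e^{\langle\theta,x\rangle-\Lambda_\alpha(\theta)}\alpha$. Hessian inequalities are meant in the sense of convexity: $\nabla^2V\preceq C$ says that $V-\frac12\|\cdot\|_C^2$ is finite and concave. A plan $\pi$ has marginals $\pi_1,\pi_2$ and mutual information $I(\pi)=\KL(\pi\|\pi_1\otimes\pi_2)$. Differential entropy is denoted by $h$, and
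\[
D(S|A)=\KL(\Ncal(0,S)\|\Ncal(0,A))=\tfrac12\big(\tr (A^{-1}S)-d-\log\det (A^{-1}S)\big).
\]
For a real number $t$, $t^\pm=\max(\pm t,0)$.

\section{Reminders on Unbalanced Optimal Transport}
\paragraph{The problem.}
Let $\sigma,\gamma_1,\gamma_2>0$, and let $\KL(r\nu\|\nu)=\int(r\log r-r+1)\dd\nu$. For masses $m_\alpha,m_\beta>0$, the cost $\UOT_\sigma(m_\alpha\alpha,m_\beta\beta)$ is the infimum over non-negative measures $\pi$ of
\[
\int\|x-y\|^2\dd\pi+2\sigma^2\KL(\pi\|m_\alpha\alpha\otimes m_\beta\beta)+\gamma_1\KL(\pi_1\|m_\alpha\alpha)+\gamma_2\KL(\pi_2\|m_\beta\beta).
\]
The problem of \cite{janati} has $\gamma_1=\gamma_2$. Put $\lambda_i=\sigma^2+\gamma_i/2$ and $\tau_i=\gamma_i/(2\lambda_i)$. Let $J(\pi;\alpha,\beta)$ be the objective above for $m_\alpha=m_\beta=1$, and define
\[
\Fcal(\alpha,\beta)=\inf\{J(\pi;\alpha,\beta):\pi\text{ a probability measure}\}.
\]
For probability measures $\mu,\nu$ we have $\KL(m\mu\|m'\nu)=m\KL(\mu\|\nu)+m\log\frac m{m'}-m+m'$. Minimizing over the total mass $m_\pi$ of the plan therefore gives, with $\Gamma=2\sigma^2+\gamma_1+\gamma_2$,
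\begin{equation}\label{eq:mass}
\begin{split}
\UOT_\sigma(m_\alpha\alpha,m_\beta\beta)&=\gamma_1m_\alpha+\gamma_2m_\beta+2\sigma^2m_\alpha m_\beta-\Gamma m_\pi,\\
m_\pi&=\big(m_\alpha^{2\lambda_1}m_\beta^{2\lambda_2}e^{-\Fcal(\alpha,\beta)}\big)^{1/\Gamma}.
\end{split}
\end{equation}
The cost and the transported mass are explicit monotone functions of $\Fcal$, so we state all results for $\Fcal$. It also makes sense at $\sigma=0$, and at $\gamma_i=\infty$, where the $i$-th marginal is prescribed. Balanced entropic OT is the case $\gamma_1=\gamma_2=\infty$. Unless these endpoints are mentioned, $\sigma>0$ and $\gamma_i<\infty$.

\paragraph{The Gaussian formula.}
For $A,B\succ0$ let $\hat A=(A^{-1}+\Id/\lambda_1)^{-1}$ and $\hat B=(B^{-1}+\Id/\lambda_2)^{-1}$. The eigenvalues $w_1,\dots,w_d$ of $\hat A\hat B$ lie in $(0,\lambda_1\lambda_2)$. Let $z_j$ be the unique positive root of the quadratic equation
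\begin{equation}\label{eq:z}
z(z+\sigma^2)=w_j(1+z/\lambda_1)(1+z/\lambda_2).
\end{equation}
Write $\ell_\lambda(t)=\lambda\log(1+t/\lambda)$, with $\ell_0=0$ and $\ell_\infty(t)=t$, and define
\begin{align*}
M(A,B)&=\Id+A/\lambda_1+B/\lambda_2,\\
\GG(A,B)&=\tr\ell_{\lambda_1}(A)+\tr\ell_{\lambda_2}(B)-\sum_{j=1}^d\big(\ell_{\lambda_1}+\ell_{\lambda_2}-\ell_{\sigma^2}\big)(z_j).
\end{align*}
\begin{proposition}\label{prop:gauss}
$\Fcal(\Ncal(a,A),\Ncal(b,B))=\|a-b\|^2_{M(A,B)^{-1}}+\GG(A,B)$, and the optimal plan is Gaussian. If $d=1$, its covariance is $\left(\begin{smallmatrix}S&z\\z&T\end{smallmatrix}\right)$ with $z=z_1$, $S=\hat A(1+z/\lambda_1)$ and $T=\hat B(1+z/\lambda_2)$.
\end{proposition}
For $\gamma_1=\gamma_2$ this is \cite[Theorem 3]{janati} in other variables. The appendix contains a short verification for all $\gamma_1,\gamma_2$.

\paragraph{Classical inequalities.}
Besides the chain rule, the data processing inequality and the maximum entropy property of Gaussians, we use the following results.
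\begin{enumerate}
\item[(a)] \emph{Donsker--Varadhan.} $\KL(\mu\|\nu)\ge\int q\dd\mu-\log\int e^q\dd\nu$ for probability measures $\mu,\nu$ and $q\in L^1(\mu)$.
\item[(b)] \emph{Entropy power} \cite{stam}. For independent real $X,Z$ with finite variances and entropies, $e^{2h(X+Z)}\ge e^{2h(X)}+e^{2h(Z)}$.
\item[(c)] \emph{Hypercontractivity} \cite{nelson}, in the entropic form given by the duality of \cite{cce}. Let $\pi^\star$ be a non-degenerate Gaussian on $\RR^2$ with correlation $\rho$. If $c_1,c_2\in[0,1]$ and $(1-c_1)(1-c_2)\ge\rho^2c_1c_2$, then $\KL(\pi\|\pi^\star)\ge c_1\KL(\pi_1\|\pi_1^\star)+c_2\KL(\pi_2\|\pi_2^\star)$ for every probability measure $\pi$.
\item[(d)] \emph{Cram\'er--Rao and Brascamp--Lieb} \cite{bl,chewi}. If $A_+^{-1}\preceq\nabla^2V\preceq A_-^{-1}$, the covariance of $\alpha$ lies in $[A_-,A_+]$.
\item[(e)] \emph{Talagrand} \cite{ov}. If $\nabla^2V\succeq\Id/p$, then $W_2^2(\mu,\alpha)\le2p\KL(\mu\|\alpha)$ for every probability measure $\mu$.
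\end{enumerate}

\section{Entropy-Regularized OT between Unbalanced Non-Gaussian Measures}
We consider two classes of probability measures:
\begin{align*}
\Scal(A_-,A_+)&=\big\{\alpha:\ \nabla^2V\preceq A_-^{-1},\ \ \Lambda_\alpha(\theta)\le\langle\theta,a\rangle+\tfrac12\|\theta\|^2_{A_+}\text{ for all }\theta\big\},\\
\Ccal(A_-,A_+)&=\big\{\alpha:\ A_+^{-1}\preceq\nabla^2V\preceq A_-^{-1}\big\}.
\end{align*}
The Gaussian members of either class are those with covariance in $[A_-,A_+]$. The class $\Scal$ contains $\Ccal$ (Lemma \ref{lem:class}) and requires no log-concavity. For example, by Hoeffding's lemma, any mixture of translates of $\Ncal(0,A)$ with centers in a ball of radius $R$ lies in $\Scal(A,A+R^2\Id)$.

Let $\GG_{\min}$ and $\GG_{\max}$ be the extreme values of $\GG$ on $[A_-,A_+]\times[B_-,B_+]$, and let $M_\pm=M(A_\pm,B_\pm)$. Put
\[
\delta=\begin{cases}0&\text{if $A_-,A_+,B_-,B_+$ commute pairwise},\\[2pt]
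\sigma^2\log\min\Big(\dfrac{\det A_+}{\det A_-},\dfrac{\det B_+}{\det B_-}\Big)&\text{otherwise}.\end{cases}
\]
\begin{theorem}\label{thm:main}
Let $\sigma\ge0$ and $\gamma_1,\gamma_2\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\alpha\in\Scal(A_-,A_+)$ and $\beta\in\Scal(B_-,B_+)$, then
\[\Fcal(\alpha,\beta)\ge\|a-b\|^2_{M_+^{-1}}+\GG_{\min}-\delta.\]
\item[(ii)] If $\alpha\in\Ccal(A_-,A_+)$ and $\beta\in\Ccal(B_-,B_+)$, then
\[\Fcal(\alpha,\beta)\le\|a-b\|^2_{M_-^{-1}}+\GG_{\max}.\]
\end{enumerate}
\end{theorem}
\begin{remark}
The correction $\delta$ also vanishes if $\sigma=0$, or if one measure is Gaussian and its two bounds are taken equal. If both are Gaussian, with arbitrary covariances, (i) and (ii) coincide and give the closed form. Commutation is only asked of the four bounds. The Hessians of $V$ and $W$ need not commute with anything, and scalar bounds can always be chosen.
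\end{remark}
The continuous function $\GG$ maps the connected set $[A_-,A_+]\times[B_-,B_+]$ onto $[\GG_{\min},\GG_{\max}]$. This turns the theorem into an exact statement.
\begin{corollary}\label{cor:range}
Suppose $\delta=0$. The values of $\Fcal$ on pairs in $\Ccal(A_-,A_+)\times\Ccal(B_-,B_+)$ with $a=b$ form exactly the interval $[\GG_{\min},\GG_{\max}]$. For each such pair there are $A\in[A_-,A_+]$ and $B\in[B_-,B_+]$ such that, for all masses,
\[
\UOT_\sigma(m_\alpha\alpha,m_\beta\beta)=\UOT_\sigma\big(m_\alpha\Ncal(a,A),m_\beta\Ncal(b,B)\big).
\]
\end{corollary}
We now state the steps that lead to Theorem \ref{thm:main}. Their proofs are in the appendix.

\paragraph{The objective in terms of entropies.}
Call a probability measure \emph{admissible} if it has finite second moments and finite entropy. The marginals of an admissible plan are admissible.
\begin{lemma}\label{lem:class}
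The class $\Ccal(A_-,A_+)$ is stable under translations and tilts and is contained in $\Scal(A_-,A_+)$. Its members satisfy $\Lambda_\alpha(\theta)\ge\langle\theta,a\rangle+\frac12\|\theta\|^2_{A_-}$. Every $\alpha\in\Scal(A_-,A_+)$ satisfies, for some constant $C$,
\begin{equation}\label{eq:pointwise}
\tfrac12\log\det(2\pi A_-)+\tfrac12\|x-a\|^2_{A_+^{-1}}\le V(x)\le C(1+\|x\|^2).
\end{equation}
If also $\beta\in\Scal(B_-,B_+)$, a probability measure $\pi$ has $J(\pi;\alpha,\beta)<\infty$ exactly when it is admissible, and then
\begin{align}
J&=\int\big(\|x-y\|^2+2\lambda_1V(x)+2\lambda_2W(y)\big)\dd\pi-2\sigma^2h(\pi)-\gamma_1h(\pi_1)-\gamma_2h(\pi_2)\label{eq:J1}\\
&=\int\|x-y\|^2\dd\pi+2\sigma^2I(\pi)+2\lambda_1\KL(\pi_1\|\alpha)+2\lambda_2\KL(\pi_2\|\beta).\label{eq:J2}
\end{align}
\end{lemma}

\paragraph{The lower bound.}
When $\alpha$ is Gaussian, replacing $\mu$ by the Gaussian with the same moments lowers $\KL(\mu\|\alpha)$. This is the reduction used in \cite{yang,nakashima}. The next lemma makes both arguments Gaussian at once.
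\begin{lemma}\label{lem:kl}
Let $\alpha\in\Scal(A_-,A_+)$, and let $X\sim\mu$ be admissible with mean $m$ and covariance $S$.
\begin{enumerate}
\item[(i)] $\KL(\mu\|\alpha)\ge\frac12\|m-a\|^2_{A_+^{-1}}+\min_{A\in[A_-,A_+]}D(S|A)$.
\item[(ii)] Suppose $A_\pm=\diag(A_{\pm,j})$. Let $s_j=S_{jj}$ and $n_j=e^{2h(X_j|X_{<j})}/(2\pi e)$. Then
\[
\KL(\mu\|\alpha)\ge\tfrac12\|m-a\|^2_{A_+^{-1}}+\sum_jk^A_j(n_j,s_j),
\]
where $k_j^A(n,s)=D(\min(n,A_{-,j})|A_{-,j})+D(\max(s,A_{+,j})|A_{+,j})$.
\end{enumerate}
\end{lemma}
The remaining difficulty is the term $I(\pi)$ in \eqref{eq:J2}, because Gaussians do not minimize mutual information at a given covariance. A direct estimate of this term gives the general bound.
\begin{proposition}\label{prop:general}
For $\alpha\in\Scal(A_-,A_+)$ and $\beta\in\Scal(B_-,B_+)$,
\[\Fcal(\alpha,\beta)\ge\|a-b\|^2_{M_+^{-1}}+\GG_{\min}-\sigma^2\log(\det B_+/\det B_-).\]
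\end{proposition}
To remove the last term we use part (ii) of Lemma \ref{lem:kl}. A plan can lower its mutual information by lowering the entropy of its marginals, but it pays for this through $n_j$. At the best Gaussian pair, the two effects balance exactly at the threshold of hypercontractivity.
\begin{proposition}\label{prop:commuting}
If moreover $A_\pm$ and $B_\pm$ are diagonal, then
\[
\Fcal(\alpha,\beta)\ge\|a-b\|^2_{M_+^{-1}}+\sum_{j=1}^d\ \min_{[A_{-,j},A_{+,j}]\times[B_{-,j},B_{+,j}]}\GG,
\]
and the sum equals $\GG_{\min}$.
\end{proposition}

\paragraph{The upper bound.}
In balanced OT the means are removed by a translation \cite[Lemma 1]{janati}. In unbalanced OT they can be removed by a tilt followed by a translation.
\begin{lemma}\label{lem:center}
Let $\alpha\in\Ccal(A_-,A_+)$ and $\beta\in\Ccal(B_-,B_+)$, and let $\zeta$ maximize the strongly concave function
\[
\Phi(\zeta)=-\|\zeta\|^2-2\lambda_1\Lambda_\alpha(-\zeta/\lambda_1)-2\lambda_2\Lambda_\beta(\zeta/\lambda_2).
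\]
Let $\bar\alpha,\bar\beta$ be the tilts of $\alpha$ by $-\zeta/\lambda_1$ and of $\beta$ by $\zeta/\lambda_2$, translated to have mean zero. Then $\Fcal(\alpha,\beta)=\Phi(\zeta)+\Fcal(\bar\alpha,\bar\beta)$, and optimal plans correspond by translation.
\end{lemma}
\begin{proposition}\label{prop:upper}
If $\alpha\in\Ccal(A_-,A_+)$ and $\beta\in\Ccal(B_-,B_+)$ are centered, then $\Fcal(\alpha,\beta)\le\GG_{\max}$.
\end{proposition}

\section{Explicit Values and Sharpness}
\paragraph{The endpoints in closed form.}
\begin{proposition}\label{prop:explicit}
(i) If $A_\pm,B_\pm$ are diagonal, then $\GG_{\min}=\sum_j\GG(A_j^\star,B_j^\star)$. Here $A_j^\star$ is the point of $[A_{-,j},A_{+,j}]$ nearest to $\tau_2B_{-,j}-\sigma^2$, and $B_j^\star$ is the point of $[B_{-,j},B_{+,j}]$ nearest to $\tau_1A_{-,j}-\sigma^2$.

(ii) If $A_\pm=p_\pm\Id$ and $B_\pm=q_\pm\Id$, then
\[\GG_{\max}=d\,\max\{\GG(p,q):p\in\{p_-,p_+\},\ q\in\{q_-,q_+\}\}.\]
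\end{proposition}
In the other cases, $\GG_{\min}$ and $\GG_{\max}$ are extrema of an explicit function of two matrices, and we do not have a formula for them.

As a test case, take $\sigma=1$ and $\gamma_1=\gamma_2=2$. Let $\alpha,\beta$ be any probability measures with a common mean such that $\frac12\Id\preceq\nabla^2V\preceq\Id$ and $\frac18\Id\preceq\nabla^2W\preceq\frac16\Id$. In every dimension, the possible values of $\Fcal/d$ are those between $\GG(2,6)=\log12\approx2.485$ and $\GG(1,8)\approx2.897$. By \eqref{eq:mass}, the largest possible transported mass is $12^{-d/6}$.

\paragraph{Distant means.}
The Gaussian pairs with covariances $(A_\pm,B_\pm)$ show that neither quadratic form in Theorem \ref{thm:main} can be improved. In (i), however, the quadratic term and $\GG_{\min}$ usually come from different Gaussian pairs. A mixture can realize both in the limit.
\begin{proposition}\label{prop:far}
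Fix $v\neq0$ and let $a-b=tv$ with $t\to\infty$. There are $\alpha\in\Scal(A_-,A_+)$ and $\beta\in\Scal(B_-,B_+)$ with means $a$ and $b$, each a mixture of at most two Gaussians, such that
\[\Fcal(\alpha,\beta)\le\|a-b\|^2_{M_+^{-1}}+\GG_{\min}+o(1).\]
\end{proposition}

\paragraph{Non-commuting bounds.}
Among centered pairs with given Hessian bounds, a Gaussian pair always maximizes the cost. The same is not true of the minimum.
\begin{theorem}\label{thm:counter}
Let $\sigma>0$ and $d=3$. There are matrices $A_\pm,B_\pm$ and centered measures $\alpha\in\Ccal(A_-,A_+)$, $\beta\in\Ccal(B_-,B_+)$ such that $\Fcal(\alpha,\beta)<\GG_{\min}$ for all sufficiently large $\gamma_1,\gamma_2\le\infty$.
\end{theorem}
So $\delta$ cannot be replaced by $0$ in Theorem \ref{thm:main}. We do not claim that our value of $\delta$ is the smallest possible in the non-commuting case.

\section*{Broader Impact}
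This work is theoretical. Its bounds allow solvers for unbalanced OT to be checked on non-Gaussian inputs in any dimension.

\appendix
\section*{Appendix}
\section{Proofs of technical results}

\paragraph{Proof of Lemma \ref{lem:class}.}
Translations and tilts preserve Hessian bounds. The matrix $\nabla^2\Lambda_\alpha(\theta)$ is the covariance of a tilt, so for $\alpha\in\Ccal$ it lies in $[A_-,A_+]$ by (d). Taylor's formula gives both bounds on $\Lambda_\alpha$.

Let $\alpha\in\Scal$. The upper bound in \eqref{eq:pointwise} holds because a finite concave function has an affine majorant. For the lower bound, let $e^{-U}$ be any probability density with $\nabla^2U\preceq A_-^{-1}$. For each $x$ there is a vector $p$ with $U(x+y)\le U(x)+\langle p,y\rangle+\frac12\|y\|^2_{A_-^{-1}}$ for all $y$. Integrating $e^{-U(x+y)}$ in $y$ gives $1\ge e^{-U(x)}\det(2\pi A_-)^{1/2}$. Apply this to $U=V-\langle\theta,\cdot\rangle+\Lambda_\alpha(\theta)$ to get
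\[
V(x)\ge\tfrac12\log\det(2\pi A_-)+\langle\theta,x-a\rangle-\tfrac12\|\theta\|^2_{A_+},
\]
and choose $\theta=A_+^{-1}(x-a)$.

If $J<\infty$, then (a) with $q=\eta\|\cdot\|^2$ and small $\eta>0$ shows that both marginals have finite second moments. For such plans $V$ and $W$ are integrable by \eqref{eq:pointwise}. Expanding the three divergences then gives the remaining claims. \qed

\paragraph{Proof of Lemma \ref{lem:center}.}
Let $x_0,y_0$ be the means of the two tilts, and let $\bar V,\bar W$ be the potentials of $\bar\alpha,\bar\beta$. The equation $\nabla\Phi(\zeta)=0$ reads $\zeta=x_0-y_0$. By definition,
\begin{align*}
2\lambda_1V(x)&=2\lambda_1\bar V(x-x_0)-2\langle\zeta,x\rangle-2\lambda_1\Lambda_\alpha(-\zeta/\lambda_1),\\
2\lambda_2W(y)&=2\lambda_2\bar W(y-y_0)+2\langle\zeta,y\rangle-2\lambda_2\Lambda_\beta(\zeta/\lambda_2).
\end{align*}
Also $\|x-y\|^2-2\langle\zeta,x-y\rangle=\|(x-x_0)-(y-y_0)\|^2-\|\zeta\|^2$. Entropies are translation invariant, so \eqref{eq:J1} gives $J(\pi;\alpha,\beta)=\Phi(\zeta)+J(\bar\pi;\bar\alpha,\bar\beta)$, where $\bar\pi$ is $\pi$ translated by $-(x_0,y_0)$. \qed

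\paragraph{Proof of Proposition \ref{prop:gauss}.}
For Gaussians, $\Phi(\zeta)=2\langle\zeta,a-b\rangle-\|\zeta\|^2_{M(A,B)}$, and tilting does not change the covariance. By Lemma \ref{lem:center} we may assume $a=b=0$.

Take a singular value decomposition $\hat A^{1/2}\hat B^{1/2}=O_1\diag(\sqrt{w_j})O_2^\top$, and set $x=\hat A^{1/2}O_1x'$, $y=\hat B^{1/2}O_2y'$. Then
\[
\|x-y\|^2+\lambda_1\|x\|^2_{A^{-1}}+\lambda_2\|y\|^2_{B^{-1}}=\sum_j\big(\lambda_1x_j'^2+\lambda_2y_j'^2-2\sqrt{w_j}\,x'_jy'_j\big).
\]
Let $\pi^\star$ be the centered Gaussian under which the pairs $(x_j',y_j')$ are independent, with covariances
\[
H_j=\begin{pmatrix}1+z_j/\lambda_1&z_j/\sqrt{w_j}\\z_j/\sqrt{w_j}&1+z_j/\lambda_2\end{pmatrix}.
\]
Equation \eqref{eq:z} gives $\det H_j=\sigma^2z_j/w_j>0$ and
\[
\sigma^2H_j^{-1}+\diag\Big(\frac{\gamma_1/2}{1+z_j/\lambda_1},\frac{\gamma_2/2}{1+z_j/\lambda_2}\Big)=\begin{pmatrix}\lambda_1&-\sqrt{w_j}\\-\sqrt{w_j}&\lambda_2\end{pmatrix}.
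\]
Hence the function
\[
\|x-y\|^2+2\sigma^2\log\frac{\dd\pi^\star}{\dd(\alpha\otimes\beta)}+\gamma_1\log\frac{\dd\pi_1^\star}{\dd\alpha}+\gamma_2\log\frac{\dd\pi_2^\star}{\dd\beta}
\]
is constant. If $H,S,T$ are the covariances of $\pi^\star,\pi_1^\star,\pi_2^\star$, its value at the origin is
\[
\lambda_1\log\frac{\det A}{\det S}+\lambda_2\log\frac{\det B}{\det T}+\sigma^2\log\frac{\det S\det T}{\det H}.
\]
The first ratio equals $\det(\Id+A/\lambda_1)/\prod_j(1+z_j/\lambda_1)$, the second is analogous, and the third equals $\prod_j(1+z_j/\sigma^2)$. So the constant is $\GG(A,B)$. Integrating against an admissible $\pi$ yields
\[
J(\pi;\alpha,\beta)=\GG(A,B)+2\sigma^2\KL(\pi\|\pi^\star)+\gamma_1\KL(\pi_1\|\pi_1^\star)+\gamma_2\KL(\pi_2\|\pi_2^\star).
\]
Thus $\pi^\star$ is the unique minimizer. For $d=1$, undoing the change of variables gives the stated covariance. \qed

\section{Proof of Theorem \ref{thm:main}}

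\paragraph{Proof of Lemma \ref{lem:kl}.}
Let $N\succeq0$ and $0\preceq Q\prec A_+^{-1}$. Let $Z\sim\Ncal(0,N)$ be independent of $X$, and let $\mu'$ be the law of $X+Z$. Jensen's inequality for the concave function $V-\frac12\|\cdot\|^2_{A_-^{-1}}$ gives $\EE V(X+Z)\le\EE V(X)+\frac12\tr(A_-^{-1}N)$. Therefore
\[
\KL(\mu\|\alpha)\ge\KL(\mu'\|\alpha)+h(X+Z)-h(X)-\tfrac12\tr(A_-^{-1}N).
\]
Put $q(x)=\langle A_+^{-1}(m-a),x-a\rangle+\frac12\|x-m\|_Q^2$. Since $e^{\|x\|_Q^2/2}=\EE e^{\langle\xi,x\rangle}$ for $\xi\sim\Ncal(0,Q)$, the function $e^q$ is a positive mixture of exponentials of linear forms. The bound on $\Lambda_\alpha$ thus gives
\[
\int e^q\dd\alpha\le\int e^q\dd\Ncal(a,A_+)=\exp\big(\tfrac12\|m-a\|^2_{A_+^{-1}}\big)\det(\Id-A_+Q)^{-1/2}.
\]
Applying (a) to $\KL(\mu'\|\alpha)$, we obtain
\begin{equation}\label{eq:star}
\begin{split}
\KL(\mu\|\alpha)-\tfrac12\|m-a\|^2_{A_+^{-1}}\ge{}&h(X+Z)-h(X)-\tfrac12\tr(A_-^{-1}N)\\
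&+\tfrac12\tr\big(Q(S+N)\big)+\tfrac12\log\det(\Id-A_+Q).
\end{split}
\end{equation}
It remains to choose $N$ and $Q$.

(i) We may assume $A_-\prec A_+$, by replacing $A_-$ with $(1-\eta)A_-$ and letting $\eta\to0$ at the end. Let $P=A^{-1}$ minimize the convex function $\tr(PS)-\log\det P$ on $[A_+^{-1},A_-^{-1}]$. Slater's condition holds, so there are multipliers $N,N'\succeq0$ with
\[
S':=S+N=A+N',\qquad A_-^{-1}N=PN,\qquad A_+^{-1}N'=PN'.
\]
Take this $N$, and take $Q=P-S'^{-1}$. Then $Q\succeq0$ because $S'\succeq A$. From $Q=PN'S'^{-1}$ we get $A_+Q=N'S'^{-1}$, so $\Id-A_+Q=AS'^{-1}$. This matrix has positive eigenvalues, hence $Q\prec A_+^{-1}$.

Data processing gives $\KL(\mu'\|\Ncal(m,S'))\le\KL(\mu\|\Ncal(m,S))$, that is, $h(X+Z)-h(X)\ge\frac12\log(\det S'/\det S)$. The right side of \eqref{eq:star} is therefore at least
\[
\tfrac12\Big(\log\frac{\det S'}{\det S}-\tr(PN)+\tr(PS')-d+\log\frac{\det A}{\det S'}\Big)=D(S|A).
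\]

(ii) Take $N$ and $Q$ diagonal, with $N_j=(A_{-,j}-n_j)^+$ and $Q_j=(1/A_{+,j}-1/s_j)^+$. Conditioning reduces entropy, so $h(X+Z)\ge\sum_jh(X_j+Z_j|X_{<j})$. Apply (b) given $X_{<j}$, and then Jensen's inequality to the convex function $u\mapsto\log(e^{2u}+2\pi eN_j)$. This gives
\[
h(X+Z)-h(X)\ge\tfrac12\sum_j\log(1+N_j/n_j).
\]
So the first line on the right of \eqref{eq:star} is at least $\sum_jD(\min(n_j,A_{-,j})|A_{-,j})$. Since $\tr(QN)\ge0$, the second line is at least $\sum_jD(\max(s_j,A_{+,j})|A_{+,j})$. \qed

\medskip
The next two proofs use the following inequality, valid for all $m,m'\in\RR^d$:
\begin{equation}\label{eq:means}
\lambda_1\|a-m\|^2_{A_+^{-1}}+\|m-m'\|^2+\lambda_2\|m'-b\|^2_{B_+^{-1}}\ge\|a-b\|^2_{M_+^{-1}}.
\end{equation}
To see it, apply $\|v\|^2_{C^{-1}}\ge2\langle\zeta,v\rangle-\|\zeta\|_C^2$ to each term, with $\zeta=M_+^{-1}(a-b)$.

\paragraph{Proof of Proposition \ref{prop:general}.}
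Let $(X,Y)\sim\pi$ be admissible with mean $(m,m')$. Let $G$ be the centered Gaussian with the same covariance, and let $S,T$ be its diagonal blocks. Let $A$ minimize $D(S|\cdot)$ on $[A_-,A_+]$, and let $B$ minimize $D(T|\cdot)$ on $[B_-,B_+]$.

Gaussians maximize conditional entropy at a given covariance, so $h(Y|X)\le h(G_2)-I(G)$. Together with \eqref{eq:pointwise} for $W$, this gives
\begin{align*}
I(\pi)+\KL(\pi_2\|\beta)&=\EE W(Y)-h(Y|X)\\
&\ge I(G)+\tfrac12\|m'-b\|^2_{B_+^{-1}}+D(T|B_+)-\tfrac12\log\frac{\det B_+}{\det B_-},
\end{align*}
and $D(T|B_+)\ge D(T|B)$. Use this in \eqref{eq:J2} with weight $2\sigma^2$. Bound the remaining terms $2\lambda_1\KL(\pi_1\|\alpha)$ and $\gamma_2\KL(\pi_2\|\beta)$ by Lemma \ref{lem:kl}(i). The terms involving the means add up to the left side of \eqref{eq:means}. Hence
\[
J(\pi;\alpha,\beta)\ge\|a-b\|^2_{M_+^{-1}}+J\big(G;\Ncal(0,A),\Ncal(0,B)\big)-\sigma^2\log\frac{\det B_+}{\det B_-}.
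\]
The middle term is at least $\GG(A,B)\ge\GG_{\min}$. \qed

\paragraph{Proof of Proposition \ref{prop:commuting}.}
\emph{Reduction to one coordinate.} Let $\pi$ be admissible, and let $(X,Y)$ be a sample of $\pi$ minus its mean. Let $\left(\begin{smallmatrix}s_j&c_j\\c_j&t_j\end{smallmatrix}\right)$ be the covariance of $(X_j,Y_j)$. Define $n_j$ from $X$ and $n_j'$ from $Y$ as in Lemma \ref{lem:kl}(ii). By the chain rule $I(\pi)=\sum_jI_j$, where
\[
I_j=h(X_j|X_{<j})+h(Y_j|Y_{<j})-h(X_j,Y_j|X_{<j},Y_{<j}).
\]
These conditional entropies are finite, since each is bounded above and their sums over $j$ are finite. By \eqref{eq:J2}, Lemma \ref{lem:kl}(ii) and \eqref{eq:means}, we have $J(\pi;\alpha,\beta)\ge\|a-b\|^2_{M_+^{-1}}+\sum_jJ_j$ with
\[
J_j=s_j+t_j-2c_j+2\sigma^2I_j+2\lambda_1k_j^A(n_j,s_j)+2\lambda_2k_j^B(n'_j,t_j).
\]
Fix $j$, and let the scalars $(A,B)$ minimize $\GG$ on the $j$-th rectangle. We show that $J_j\ge\GG(A,B)$. We drop the index $j$ from $s,t,c,n$.

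\emph{The best Gaussian pair.} Let $\pi^\star=\Ncal(0,H)$, with $H=\left(\begin{smallmatrix}S&z\\z&T\end{smallmatrix}\right)$, be the optimal plan for $\Ncal(0,A)$ and $\Ncal(0,B)$. Then
\begin{equation}\label{eq:gvalue}
\GG(A,B)=S+T-2z+2\sigma^2I(\pi^\star)+2\lambda_1D(S|A)+2\lambda_2D(T|B).
\end{equation}
The number $A$ must minimize $D(S|\cdot)$ on $[A_{-,j},A_{+,j}]$, since otherwise the plan $\pi^\star$ would give a smaller value of $\GG$ at another point of the rectangle. So $A$ is the point of this interval nearest to $S$. The same holds for $B$ and $T$.

Proposition \ref{prop:gauss} and \eqref{eq:z} give $ST=z(z+\sigma^2)$, and hence $\sigma^2H^{-1}=\left(\begin{smallmatrix}T/z&-1\\-1&S/z\end{smallmatrix}\right)$. They also allow us to define $\theta_1,\theta_2$ by
\[
\sigma^2\theta_1=S-z=\lambda_1(1-S/A),\qquad\sigma^2\theta_2=T-z=\lambda_2(1-T/B).
\]
Since $\sigma^2(1-\theta_1)=ST/z-S$, and symmetrically for $\theta_2$,
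\begin{equation}\label{eq:theta}
1-\theta_1=\frac Sz\,\theta_2,\qquad1-\theta_2=\frac Tz\,\theta_1.
\end{equation}

\emph{Comparison with $\pi^\star$.} Introduce the non-negative numbers
\begin{align*}
K&=\EE\KL\big(\mathrm{law}(X_j,Y_j|X_{<j},Y_{<j})\,\|\,\pi^\star\big),\\
K_1&=\EE\KL\big(\mathrm{law}(X_j|X_{<j})\,\|\,\pi_1^\star\big),\qquad K_2=\EE\KL\big(\mathrm{law}(Y_j|Y_{<j})\,\|\,\pi_2^\star\big).
\end{align*}
Expanding the Gaussian densities gives $2K_1=s/S-1-\log(n/S)$ and
\begin{equation}\label{eq:I}
\begin{split}
2\sigma^2\big(I_j-I(\pi^\star)\big)={}&2\sigma^2(K-K_1-K_2)+2(c-z)\\
&+\Big(\frac{\sigma^2}S-\frac Tz\Big)(s-S)+\Big(\frac{\sigma^2}T-\frac Sz\Big)(t-T).
\end{split}
\end{equation}
The function $k_j^A$ is convex and differentiable in $(\log n,s)$. Because $A$ is the point nearest to $S$, its value at $n=s=S$ is $D(S|A)$, and its partial derivatives there are $-\frac12(1-S/A)^+$ and $\frac12(1/A-1/S)^+$. Consequently
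\begin{equation}\label{eq:tangent}
\begin{split}
2\lambda_1\big(k_j^A(n,s)-D(S|A)\big)&\ge-\sigma^2\theta_1^+\log(n/S)+\sigma^2\theta_1^-(s/S-1)\\
&=2\sigma^2\theta_1^+K_1-\sigma^2\theta_1(s-S)/S.
\end{split}
\end{equation}
The same holds for $k_j^B$. Subtract \eqref{eq:gvalue} from $J_j$ and insert \eqref{eq:I} and \eqref{eq:tangent}. The terms in $c-z$ cancel. The coefficient of $s-S$ is
\[
1+\frac{\sigma^2}S-\frac Tz-\frac{S-z}S=\frac{z+\sigma^2}S-\frac Tz=0,
\]
and that of $t-T$ vanishes in the same way. We are left with
\[
J_j-\GG(A,B)\ge2\sigma^2\big[K-(1-\theta_1^+)K_1-(1-\theta_2^+)K_2\big].
\]

\emph{The bracket is non-negative.} By convexity of $\KL$, the numbers $K_1,K_2$ can only increase if we condition on the whole past $(X_{<j},Y_{<j})$ in their definitions. In particular $K_1,K_2\le K$ by data processing.

If $\theta_1<0$, then $\theta_2>1$ by \eqref{eq:theta}, and the bracket is at least $K-K_1\ge0$. The case $\theta_2<0$ is symmetric.

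If $\theta_1,\theta_2\ge0$, then \eqref{eq:theta} shows that both lie in $[0,1]$ and that
\[
\theta_1\theta_2=\frac{z^2}{ST}(1-\theta_1)(1-\theta_2).
\]
Here $z^2/(ST)$ is the squared correlation of $\pi^\star$. So (c) applies with the exponents $1-\theta_1$ and $1-\theta_2$. Apply it to the law of $(X_j,Y_j)$ given the whole past and take expectations. This gives $K\ge(1-\theta_1)K_1+(1-\theta_2)K_2$, and the inequality of the proposition follows.

Applied to centered Gaussians, that inequality shows that the sum of the scalar minima is at most $\GG_{\min}$. Since $\GG$ is additive over the coordinates of diagonal pairs, the two are equal. \qed

\paragraph{Proof of Proposition \ref{prop:upper}.}
We follow the scheme of \cite{nt1,nt2}.

\emph{A maximizer exists.} Let $\alpha\in\Ccal(A_-,A_+)$ be centered. By Jensen's inequality, $V(0)\le h(\alpha)\le h(\Ncal(0,A_+))$. The map $\nabla V$ is Lipschitz and has mean zero under $\alpha$, so $\|\nabla V(0)\|\le\|A_-^{-1}\|_{\rm op}(\tr A_+)^{1/2}$. Thus \eqref{eq:pointwise} holds with a constant $C$ that does not depend on $\alpha$.

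A locally bounded sequence of convex functions has a locally uniformly convergent subsequence. By dominated convergence, such a limit of potentials again defines a centered member of the class. So the set $\mathcal K$ of centered pairs in $\Ccal(A_-,A_+)\times\Ccal(B_-,B_+)$ is compact for locally uniform convergence of $(V,W)$, and this convergence implies weak convergence.

For each admissible $\pi$, \eqref{eq:J1} shows that $J(\pi;\cdot,\cdot)$ is continuous on $\mathcal K$. Hence $\Fcal$ is upper semicontinuous and attains a finite maximum $\Fcal^\star$ on $\mathcal K$. Let $(\alpha,\beta)$ be a maximizer.

\emph{Doubling.} Let $\alpha'(\mathrm dx)\alpha_x(\mathrm du)$ be the image of $\alpha\otimes\alpha$ under the orthogonal map $(x_1,x_2)\mapsto(x,u)=(x_1+x_2,x_1-x_2)/\sqrt2$. Up to a constant, the potential of $\alpha_x$ is
\[
u\mapsto V\Big(\frac{x+u}{\sqrt2}\Big)+V\Big(\frac{x-u}{\sqrt2}\Big).
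\]
It is even and satisfies the same Hessian bounds as $V$.

If $\alpha=\varphi\,\Ncal(0,A)$, the density of $\alpha'$ with respect to $\Ncal(0,A)$ is $x\mapsto\EE\big[\varphi(\frac{x+Z}{\sqrt2})\varphi(\frac{x-Z}{\sqrt2})\big]$, where $Z\sim\Ncal(0,A)$. For $A=A_+$ this is log-concave by Pr\'ekopa's theorem \cite{bl}. For $A=A_-$ it is log-convex by H\"older's inequality. Define $\beta'$ and $\beta_y$ in the same way. Then $(\alpha',\beta')$ and all the pairs $(\alpha_x,\beta_y)$ lie in $\mathcal K$, and the latter depend continuously on $(x,y)$.

Fix $\eta>0$. For an admissible plan $\kappa$, the set of $(x,y)$ with $J(\kappa;\alpha_x,\beta_y)<\Fcal^\star+\eta$ is open. These sets cover $\RR^{2d}$. A countable subcover yields a measurable kernel $\kappa_{xy}$ with $J(\kappa_{xy};\alpha_x,\beta_y)<\Fcal^\star+\eta$ for all $(x,y)$.

Given an admissible $\pi$, use the plan $\pi(\mathrm dx,\mathrm dy)\kappa_{xy}(\mathrm du,\mathrm dv)$ between the two doubled measures. Its quadratic cost and its joint divergence split exactly, the latter by the chain rule. By the chain rule and convexity, the divergence of its first marginal is at most
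\[
\KL(\pi_1\|\alpha')+\int\KL\big((\kappa_{xy})_1\|\alpha_x\big)\dd\pi(x,y),
\]
and likewise for the second. The value $\Fcal$ is unchanged when one orthogonal map is applied to both measures. Optimizing over $\pi$ and letting $\eta\to0$, we get
\[
\Fcal(\alpha\otimes\alpha,\beta\otimes\beta)\le\Fcal(\alpha',\beta')+\Fcal^\star.
\]
The left side is at least $2\Fcal(\alpha,\beta)=2\Fcal^\star$, because relative entropy with respect to a product measure is superadditive. So $(\alpha',\beta')$ is also a maximizer.

\emph{Conclusion.} By iteration, the laws of the normalized sums of $2^k$ independent samples of $\alpha$ and of $\beta$ form a maximizer for every $k$. By compactness and the central limit theorem, a subsequence converges in $\mathcal K$ to a pair $(\Ncal(0,A),\Ncal(0,B))$. Upper semicontinuity gives $\Fcal^\star\le\GG(A,B)\le\GG_{\max}$. \qed

\paragraph{End of the proof of Theorem \ref{thm:main}.}
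First let $\sigma>0$ and $\gamma_i<\infty$. Proposition \ref{prop:general} and its version with $\alpha,\beta$ exchanged give (i) for non-commuting bounds. Commuting bounds are diagonal in a common orthonormal basis, and Proposition \ref{prop:commuting} applies. For (ii), Lemma \ref{lem:class} gives
\[
\Phi(\zeta)\le2\langle\zeta,a-b\rangle-\|\zeta\|^2_{M_-}\le\|a-b\|^2_{M_-^{-1}},
\]
and we conclude by Lemma \ref{lem:center} and Proposition \ref{prop:upper}.

The functions $\GG$ and $M$ are jointly continuous in $(A,B,\sigma,1/\gamma_1,1/\gamma_2)$, endpoints included. So both bounds are continuous in the parameters, and it suffices to check that $\Fcal$ converges.

Let $\sigma>0$, and let one or both of the $\gamma_i$ increase to $\infty$. Then $\Fcal$ increases and stays below its value at the endpoint, which is finite. Almost optimal plans have bounded $\KL(\pi\|\alpha\otimes\beta)$, so they are tight. By lower semicontinuity, any limit point satisfies the marginal constraints and has objective at most $\lim\Fcal$. This proves convergence.

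Now let $\sigma\downarrow0$, so that $\Fcal$ decreases and stays above its value at $\sigma=0$. By \eqref{eq:J2}, it suffices to approximate the quadratic cost of any plan $\pi$ with finite second moments by plans with the same marginals and finite $I$. We use the block approximation of \cite{cdps}. Let $(X,Y)\sim\pi$ and take a finite partition of $\RR^d$. Given the cells of $X$ and $Y$, resample $X$ from $\pi_1$ and $Y$ from $\pi_2$, independently and within their cells. The marginals are unchanged, and $I$ is at most the logarithm of the number of cells. The $L^2$ displacement of $X$ is at most $2\|X-\EE[X|\text{cell of }X]\|_{L^2}$, and similarly for $Y$. Both are arbitrarily small for a suitable partition. \qed

\section{Proofs of the sharpness results}

\paragraph{Proof of Proposition \ref{prop:explicit}.}
Let $\psi=\ell_{\lambda_1}+\ell_{\lambda_2}-\ell_{\sigma^2}$ and $w(z)=z(z+\sigma^2)/\big((1+z/\lambda_1)(1+z/\lambda_2)\big)$. Differentiation gives
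\[
z\,(\log w)'(z)=\frac{\lambda_1}{z+\lambda_1}+\frac{\lambda_2}{z+\lambda_2}-\frac{\sigma^2}{z+\sigma^2}=\psi'(z)>0.
\]
So $w$ is increasing, and $\psi$ is a convex function of $\log w$ with derivative $z$. For $d=1$ it follows that
\[
\partial_A\GG=\frac{\lambda_1(A-z)}{A(A+\lambda_1)}.
\]
Now $A-z$ has the sign of $w(A)-\hat A\hat B$. This is the sign of
\[
(A+\sigma^2)(1+B/\lambda_2)-B(1+A/\lambda_2)=A-(\tau_2B-\sigma^2).
\]
Hence $\GG$ decreases in $A$ up to $\tau_2B-\sigma^2$ and increases afterwards. The symmetric statement holds in $B$.

(i) By Proposition \ref{prop:commuting} we may take $d=1$. At a minimizer, $A$ is the point of $[A_-,A_+]$ nearest to $\tau_2B-\sigma^2$, and $B$ is the point of $[B_-,B_+]$ nearest to $\tau_1A-\sigma^2$. If $(A,B)=(A_-,B_-)$, this is the claim. If $A>A_-$, then $A\le\tau_2B-\sigma^2<B$. So $B>\tau_1A-\sigma^2>\tau_1A_--\sigma^2$, which forces $B=B_-=B^\star$ and then $A=A^\star$. The case $B>B_-$ is symmetric.

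(ii) Let $p_j$ be the eigenvalues of $A$ in decreasing order and $q_j$ those of $B$ in increasing order. Let $\hat p_j,\hat q_j$ be the corresponding eigenvalues of $\hat A,\hat B$. By the theorem of Gel'fand, Naimark and Lidskii \cite[Section III.4]{bhatia}, the vector $(\log w_j)_j$ majorizes $(\log\hat p_j\hat q_j)_j$. Convexity of $\psi$ in $\log w$ gives $\GG(A,B)\le\sum_j\GG(p_j,q_j)$. By the monotonicity above, the scalar function is largest at a corner of the rectangle. Multiples of the identity attain the resulting bound. \qed

\paragraph{Proof of Proposition \ref{prop:far}.}
Let $\epsilon$ be a Bernoulli variable with parameter $p<1/2$, and put
\[
\xi=(\epsilon-p)\Big(\frac{2\log((1-p)/p)}{1-2p}\Big)^{1/2}.
\]
The Kearns--Saul inequality (see \cite{bk}) states that $\EE e^{s\xi}\le e^{s^2/2}$ for all $s$. The larger value $r$ of $\xi$ has probability $p$. It depends continuously on $p$, and $\log(1/p)=r^2/2+o(1)$ as $p\to0$. In particular every large $r$ is obtained, with $p\to0$ as $r\to\infty$.

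Let $(A,B)$ attain $\GG_{\min}$. Put $\zeta=M_+^{-1}(a-b)$, $\Delta=A_+-A$, $a'=a-\Delta\zeta/\lambda_1$ and $r=\|\zeta\|_\Delta/\lambda_1$. Along the ray, either $r\equiv0$ or $r\to\infty$. In the first case $a'=a$, and we take $\alpha=\Ncal(a,A)$ and $p=1$. In the second, let $\alpha$ be the law of $a+\xi(a'-a)/r+Z$, with $Z\sim\Ncal(0,A)$ independent of $\xi$.

The Cauchy--Schwarz inequality gives $(a'-a)(a'-a)^\top\preceq r^2\Delta$, so $\alpha$ satisfies the required bound on $\Lambda_\alpha$. A mixture of translates of $\Ncal(0,A)$ has $\nabla^2V\preceq A^{-1}$. Thus $\alpha\in\Scal(A_-,A_+)$. Moreover
\[
\alpha\ge p\,\Ncal(a',A),\qquad2\lambda_1\log(1/p)=\|\zeta\|^2_{A_+-A}/\lambda_1+o(1).
\]
Construct $\beta$ in the same way, with $b'=b+(B_+-B)\zeta/\lambda_2$. Then $a'-b'=M(A,B)\zeta$. By \eqref{eq:J1} and Proposition \ref{prop:gauss},
\[
\Fcal(\alpha,\beta)\le\|\zeta\|^2_{M(A,B)}+\GG_{\min}+\frac{\|\zeta\|^2_{A_+-A}}{\lambda_1}+\frac{\|\zeta\|^2_{B_+-B}}{\lambda_2}+o(1).
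\]
The three quadratic terms add up to $\|\zeta\|^2_{M_+}=\|a-b\|^2_{M_+^{-1}}$. \qed

\paragraph{Proof of Theorem \ref{thm:counter}.}
Since $\Fcal$ increases with $\gamma_i$ and $\GG_{\min}$ is continuous in $1/\gamma_i$, it suffices to treat $\gamma_1=\gamma_2=\infty$. The objective of a coupling is then $\EE\|X-Y\|^2+2\sigma^2I(X;Y)$, and its minimum for centered Gaussians is $\GG$. We first find a non-Gaussian law on the line that does better than the Gaussian of the same variance. We then add two coordinates which pin down the variances and are almost insensitive to higher moments.

\emph{A law on the line.} Let $g=\Ncal(0,1)$. The optimal coupling $\pi^\star$ of $g$ with itself is Gaussian, with correlation $\rho\in(0,1)$ \cite[Theorem 1]{janati}. The operator $P_\rho r(x)=\EE_{\pi^\star}[r(Y)|X=x]$ multiplies the $k$-th Hermite polynomial by $\rho^k$. Choose a non-zero $r\in C_c^\infty(\RR)$ orthogonal to $1,x,x^2$ in $L^2(g)$.

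For small $t>0$, the measure $\pi^t=(1+tr(x)+tr(y))\pi^\star$ is a probability measure with the same moments as $\pi^\star$ up to order two. Both of its marginals equal $\nu=(1+t(r+P_\rho r))g$. Therefore
\begin{align*}
I(\pi^t)-I(\pi^\star)&=\KL(\pi^t\|\pi^\star)-2\KL(\nu\|g)\\
&=-t^2\big(\langle r,P_\rho r\rangle_{L^2(g)}+\|P_\rho r\|^2_{L^2(g)}\big)+O(t^3).
\end{align*}
The function $r+P_\rho r$ and its first two derivatives are bounded. We can thus fix $t$ so that $\nu\in\Ccal(\frac12,2)$ and $\pi^t$ has objective $\GG(1,1)-\eta$ with $\eta>0$.

\emph{The measures.} Let $c\to0$, and put $s=\sqrt{1-c^2}$ and $L=c^{-5/2}$. Define
\[
E_1x=(x_1,\ L(cx_1+sx_2),\ Lx_3),\qquad E_2x=(x_1,\ Lx_2,\ L(cx_1+sx_3)).
\]
Let $\alpha$ and $\beta$ be the images of $\nu\otimes g\otimes g$ under $E_1$ and $E_2$. Put $A(p)=E_1\diag(p,1,1)E_1^\top$ and $B(q)=E_2\diag(q,1,1)E_2^\top$. Take $A_-=A(\frac12)$, $A_+=A(2)$, $B_-=B(\frac12)$ and $B_+=B(2)$. Then $\alpha,\beta$ are centered and belong to the required classes. Since $A_+-A_-$ has rank one, $[A_-,A_+]=\{A(p):\frac12\le p\le2\}$, and likewise for $B$.

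\emph{Gaussian pairs.} Let $X\sim\Ncal(0,A(p))$ be coupled with $Y\sim\Ncal(0,B(q))$. From $h(X|Y)\le\sum_jh(X_j|Y_j)$ we get
\[
I(X;Y)\ge\sum_jI(X_j;Y_j)-I(X_1;X_2),
\]
and $I(X_1;X_2)=\frac12\log(1+c^2p/s^2)=o(1)$. With $u_p=1+c^2(p-1)$, it follows that, uniformly in $p$ and $q$,
\[
\GG(A(p),B(q))\ge\GG(p,q)+\GG(L^2u_p,L^2)+\GG(L^2,L^2u_q)-o(1).
\]
In the scalar balanced formula, $z=\sqrt{AB}-\sigma^2/2+o(1)$ as $AB\to\infty$. Hence
\[
\GG(L^2u_p,L^2)-\GG(L^2,L^2)=L^2(\sqrt{u_p}-1)^2+o(1)\ge\frac{(p-1)^2}{5c}-o(1),
\]
and the same holds for $q$. By continuity of $\GG$ at $(1,1)$,
\begin{equation}\label{eq:gausslow}
\GG_{\min}\ge\GG(1,1)+2\GG(L^2,L^2)-o(1).
\end{equation}

\emph{A coupling of $\alpha$ and $\beta$.} Let $\mu$ be the law of $c\xi+sZ$, where $(\xi,Z)\sim\nu\otimes g$. It has mean $0$, variance $1$, and density $P_c(\mathrm d\nu/\mathrm dg)$ with respect to $g$. The Hermite coefficients of $\mathrm d\nu/\mathrm dg$ of degrees one and two vanish, so $\KL(\mu\|g)\le\chi^2(\mu\|g)=O(c^6)$. By (e), $L^2W_2^2(\mu,g)=O(c)$.

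Let $R$ be the increasing map that sends $g$ to $\mu$. Let $(LU,LU')$ be the optimal coupling of $\Ncal(0,L^2)$ with itself, with correlation $\rho_L$. The pair $(LR(U),LU')$ has the same mutual information. Its quadratic cost is larger by
\[
2\rho_LL^2\big(1-\EE[UR(U)]\big)=\rho_LL^2W_2^2(\mu,g)=o(1).
\]
Let $(X_2,Y_2)$ and $(Y_3,X_3)$ be independent copies of this pair.

Let $\nu_w$ be the law of $\xi$ given $c\xi+sZ=w$, and let $R_w$ be the increasing map that sends $\nu$ to $\nu_w$. Draw $(\xi_1,\xi_2)\sim\pi^t$ independently of the rest, and set $X_1=R_{X_2/L}(\xi_1)$ and $Y_1=R_{Y_3/L}(\xi_2)$. Then $X\sim\alpha$ and $Y\sim\beta$.

All these laws on the line have positive densities, so the increasing maps are bijections. Thus $X$ is a bijective function of $(\xi_1,X_2,X_3)$, and $Y$ of $(\xi_2,Y_2,Y_3)$. It follows that
\[I(X;Y)=I(\pi^t)+I(X_2;Y_2)+I(X_3;Y_3).\]
By (e) again,
\[
\EE|X_1-\xi_1|^2=\int W_2^2(\nu_w,\nu)\dd\mu(w)\le4I(\xi;c\xi+sZ)\le4\log(1/s)=o(1),
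\]
and the same bound holds for $Y_1-\xi_2$. Altogether,
\[
\Fcal(\alpha,\beta)\le\GG(1,1)-\eta+2\GG(L^2,L^2)+o(1).
\]
By \eqref{eq:gausslow}, this is smaller than $\GG_{\min}$ when $c$ is small. \qed

\end{document}
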